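\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\TECSP}{\mathrm{TECSP}}
\newcommand{\CP}{\mathrm{CP}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}

\title{Cut trees and the two-edge-connected subgraph polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a graph $G$, let $\TECSP(G)$ be the polytope whose vertices are the incidence vectors of the $2$-edge-connected, not necessarily spanning, subgraphs of $G$. Bruckamp, Chimani, and Juhnke found a linear system that describes its lattice points. We extend this system by the \emph{cut tree inequalities} and prove that the result describes the whole polytope if and only if $G$ has no $K_4$-minor. The proof gives a min-max formula for decomposing edge weights into $2$-edge-connected subgraphs. For arbitrary graphs, we obtain a large family of facets and separate the new inequalities with linearly many minimum cut computations. We also determine all graphs for which the previously known inequalities suffice, which answers a question of Bruckamp, Chimani, and Juhnke.
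\end{abstract}

\maketitle

\section{Introduction}

A network that has to survive the failure of any single link must be $2$-edge-connected. If links may bring a profit as well as a cost, and the planner may decide which sites to serve, one has to optimize over all $2$-edge-connected subgraphs of a graph $G$, whether they are spanning or not. This amounts to linear optimization over the \emph{$2$-edge-connected subgraph polytope}
\[
\TECSP(G)\coloneqq\conv\{\chi^H\mid H\subseteq G\text{ is $2$-edge-connected}\}\subseteq\R^{E(G)},
\]
where $\chi^H$ is the incidence vector of $E(H)$.

In \cite{BCJ24}, Bruckamp, Chimani, and Juhnke introduce a relaxation $\P(G)$ of this polytope by box, asymmetric cut, and connectivity cut inequalities. They prove that $\P(G)$ and $\TECSP(G)$ have the same lattice points \cite[Theorem~3.6]{BCJ24}, and they determine which of these inequalities define facets. They find two more families of facets, the coparallel class and the odd star inequalities. Their paper ends by asking for a complete description, for further facets, and for the graphs on which their inequalities suffice \cite[Questions~5.1--5.3]{BCJ24}.

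We pass from the lattice points to the entire polytope. Partition $V(G)$ into sets indexed by the nodes of a tree $T$, and choose an edge $e_i$ inside the $i$-th set. Each edge $f$ of $T$ induces a cut $D_f$ of $G$. We call
\begin{equation}\label{eq:tree}
\sum_{i\in V(T)}x_{e_i}-\frac12\sum_{f\in E(T)}\ \sum_{e\in D_f}x_e\le1
\end{equation}
a \emph{cut tree inequality}. Our main result, Theorem~\ref{thm:main}, states that the nonnegativity, asymmetric cut, and cut tree inequalities describe $\TECSP(G)$ if and only if $G$ is \emph{series-parallel}, i.e., has no $K_4$-minor. For exactly these graphs, the integrality assumption in \cite[Theorem~3.6]{BCJ24} can be reduced to one coordinate: a point of $\P(G)$ lies in $\TECSP(G)$ as soon as one of its entries equals $1$. We thus answer the first question for series-parallel graphs, by a system that may contain redundant inequalities. We also give new facets for arbitrary graphs, and we answer the third question in full.

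In \cite{BCJ23}, the same authors describe $\TECSP(G)$ for cactus graphs by their independent blocks inequalities. To our knowledge, this was the only class with a known complete description. Every block of a bridgeless cactus is a cycle and hence is used either entirely or not at all. This is no longer so for the blocks of a series-parallel graph.

In \cite{Mah94}, Mahjoub shows that box and cut inequalities describe the \emph{spanning} $2$-edge-connected subgraph polytope of a series-parallel graph. We recover this in Remark~\ref{rem:mahjoub}. Ba\"iou and Mahjoub \cite{BM97} treat the Steiner version, and Borne et al.\ \cite{BFGLP15} describe the polytope of single cycles, in both cases for series-parallel graphs. For a variant with vertex variables, Ba\"iou and Correa \cite{BC06} show that the natural relaxation is insufficient already on these graphs. General results on bounded treewidth, such as \cite{KKT20}, yield small extended formulations, but no explicit inequalities in the edge variables.

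Our main tool is the theorem of Gomory and Hu \cite{GH61}. The way we use it is inspired by Hu's result \cite{Hu74} that a Gomory--Hu tree minimizes the total weight of the induced cuts.

\smallskip

\paragraph{\textbf{Organization}} Section~\ref{sec:prelim} collects notation and tools. In Section~\ref{sec:facets}, we study the cut tree inequalities, prove the main theorem, and decide when the inequalities of \cite{BCJ24} are enough. Section~\ref{sec:computing} treats separation, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Graphs may have loops and parallel edges. Subdividing an edge only duplicates a coordinate of the polytope, so the results of \cite{BCJ24} remain valid in this setting. Loops and pairs of parallel edges count as cycles, and \emph{disjoint} cycles have no common vertex. The empty graph and the one-vertex graphs are $2$-edge-connected. Unless stated otherwise, $G=(V,E)$ is $2$-edge-connected and $E\neq\emptyset$. For $\emptyset\subsetneq S\subsetneq V$, the \emph{cut} $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. For $x\in\R^E$ and $F\subseteq E$, we call $x(F)\coloneqq\sum_{e\in F}x_e$ the \emph{weight} of $F$.

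Let $\K(G)$ be the cone of all $x\ge0$ satisfying the \emph{asymmetric cut inequalities}
\[
2x_e\le x(\delta(S)),\qquad e\in\delta(S).
\]
It contains $\TECSP(G)$; by a theorem of Seymour \cite{Sey79}, which we do not need, it is generated by the cycles of $G$. The polytope $\P(G)$ consists of all $x\in\K(G)\cap[0,1]^E$ satisfying the \emph{connectivity cut inequalities}
\[
2x_{e_1}+2x_{e_2}-x(\delta(S))\le2,\qquad e_1\in E(G[S]),\ e_2\in E(G[V\setminus S]).
\]

\subsection{Coparallel classes}

Two edges are \emph{coparallel} if they are equal or form a cut; equivalently, if they lie on the same cycles. The set of equivalence classes is denoted by $\CP(G)$. We use the following facts from \cite[Section~2.1 and Theorem~3.2]{BCJ24}.

\begin{theorem}[\cite{BCJ24}]\label{thm:known}
Let $G$ be $2$-edge-connected.
\begin{enumerate}[(i)]
\item For $C\in\CP(G)$, the components of $G-C$ are $2$-edge-connected, and contracting them turns $G$ into a cycle with edge set $C$.
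\item If $H\subseteq G$ is $2$-edge-connected, then $E(H)$ and each coparallel class of $H$ are unions of coparallel classes of $G$.
\item The linear span of $\TECSP(G)$ is $L(G)\coloneqq\mathrm{span}\{\chi^C\mid C\in\CP(G)\}$.
\item For each $e\in E$, the inequality $x_e\le1$ defines a facet of $\TECSP(G)$.
\end{enumerate}
\end{theorem}

As $\mathbf 0\in\TECSP(G)$, a valid inequality with positive right-hand side defines a facet if and only if the incidence vectors attaining equality span $L(G)$.

Let $C\in\CP(G)$, and let $G_1,\dots,G_r$ be those components of $G-C$ that have an edge. If $r\ge3$, then
\[
\sum_{j=1}^r x_{e_j}-(r-1)x_g\le1,\qquad g\in C,\ e_j\in E(G_j),
\]
is a \emph{coparallel class inequality}. We write $\P^+(G)$ for the set of points of $\P(G)$ that satisfy all such inequalities.

We also need a convenient generating set of $L(G)$. It is closely related to the lattice bases from pairs of fundamental cycles in \cite{ACDG21}.

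\begin{lemma}\label{lem:span}
Let $\tau$ be a spanning tree of $G$. For $g\notin E(\tau)$, let $Z_g$ be the edge set of the cycle in $\tau+g$. Then $L(G)$ is spanned by the vectors $\chi^{Z_g\cap Z_h}$, where $g=h$ is allowed.
\end{lemma}

\begin{proof}
Each $Z_g\cap Z_h$ is a union of coparallel classes. Every cycle is a symmetric difference of sets $Z_g$, so two edges are coparallel if and only if they lie in the same sets $Z_g$. For $C\in\CP(G)$, the vector $\chi^C$ is therefore a coordinatewise product of vectors $\chi^{Z_g}$ and $\mathbf 1-\chi^{Z_g}$, with at least one factor of the first kind. After expanding, it remains to show that a nonempty intersection $I$ of two or more distinct sets $Z_g$ is the intersection of two of them.

Here $I$ is a path in $\tau$, namely the intersection of the paths $Z_g\setminus\{g\}$. At each end of $I$, call two of the indices $g$ equivalent if they are equal or their paths continue beyond this end with the same edge. Both equivalence relations have at least two classes. Hence some pair $g,h$ is inequivalent under both, and $Z_g\cap Z_h=I$.
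\end{proof}

\subsection{Clusters}

In this subsection, $G$ need not be $2$-edge-connected. For $x\in\R^E_{\ge0}$ and distinct $u,v\in V$, let $\mu(u,v)$ be \emph{half} the minimum weight of a cut separating $u$ from $v$, and put $\mu(v,v)\coloneqq\infty$. Then
\begin{equation}\label{eq:ultra}
\mu(u,w)\ge\min\{\mu(u,v),\mu(v,w)\},
\end{equation}
and $x\in\K(G)$ if and only if $x_e\le\mu(u,v)$ for every edge $e$ with ends $u,v$.

\begin{definition}
Let $x\in\K(G)$ and $\theta>0$. The \emph{$\theta$-clusters} are the classes of the equivalence relation $\mu(u,v)\ge\theta$ on $V$. A $\theta$-cluster is \emph{heavy} if it contains an edge of weight at least $\theta$. Let $\kappa(\theta)$ be the number of heavy $\theta$-clusters, and let
\[
\Phi(x)\coloneqq\int_0^\infty\kappa(\theta)\,d\theta .
\]
\end{definition}

Note that both ends of an edge of weight at least $\theta$ lie in the same $\theta$-cluster, and that $\kappa$ is a left-continuous step function.

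\begin{lemma}\label{lem:cycle}
Let $x\in\K(G)$ and $e\in E(G[S])$ with $x(\delta(S))<2x_e$. Then $e$ lies on a cycle of $G[S]$.
\end{lemma}

\begin{proof}
Otherwise $S=A\mathbin{\dot\cup}B$, where $e$ is the only edge between $A$ and $B$. This gives $4x_e\le x(\delta(A))+x(\delta(B))=2x_e+x(\delta(S))$, a contradiction.
\end{proof}

Let $T$ be a tree, whose vertices we call \emph{nodes}, and let $(V_i)_{i\in V(T)}$ be a partition of $V$. For $f\in E(T)$, let $D_f\coloneqq\delta(S)$, where $S$ is the union of the parts belonging to one component of $T-f$. For the following form of the Gomory--Hu theorem, see \cite[Section~15.4]{Sch03}.

\begin{theorem}[\cite{GH61}]\label{thm:GH}
Let $x\in\R^E_{\ge0}$ and $\emptyset\ne R\subseteq V$. With $|R|-1$ minimum cut computations, one can find a tree $T$ on $R$ and a partition $(V_i)_{i\in R}$ of $V$ such that $i\in V_i$ for all $i\in R$, and $x(D_f)=2\mu(i,j)$ for all $f=\{i,j\}\in E(T)$.
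\end{theorem}

\subsection{Series-parallel networks}

A \emph{network} is a graph with two distinct \emph{terminals} $s,t$ that is built by the following rules. A single edge between $s$ and $t$ is a network. The union of two networks with terminals $s,t$ that share nothing else is a network (\emph{parallel composition}). So is the union of networks with terminals $s,v$ and $v,t$ that share only $v$ (\emph{series composition}). The vertices other than $s,t$ are \emph{inner}.

Every loopless series-parallel graph is a subgraph of a network. Indeed, an edge-maximal simple graph on at least three vertices without a $K_4$-minor arises by pasting triangles along edges \cite[Proposition~7.3.1]{Die17}, and both pasting a triangle and doubling an edge turn a network into a network.

\section{Facets}\label{sec:facets}

\subsection{The cut tree inequalities}

We begin with an example. Take an edge $e_0=\{s,t\}$ and two vertices $u_1,u_2$, each adjacent to $s$ and $t$, and attach a loop $e_j$ to $u_j$. Let $x$ be $\frac23$ on $e_0,e_1,e_2$ and $\frac13$ elsewhere. Then $x$ is a nonnegative combination of cycles, all cuts have weight at least $\frac23$, and there is no coparallel class inequality. Hence $x\in\P^+(G)$. However, a $2$-edge-connected subgraph containing $k$ of the edges $e_0,e_1,e_2$ contains at least $k-1$ of the two cuts $\delta(\{u_j\})$. It thus satisfies
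\[
x_{e_0}+x_{e_1}+x_{e_2}-\tfrac12x(\delta(\{u_1\}))-\tfrac12x(\delta(\{u_2\}))\le1,
\]
whereas our point gives $\frac43$.

\begin{definition}
A \emph{cut tree} $\T$ of $G$ consists of a tree $T$, a partition $(V_i)_{i\in V(T)}$ of $V$, and one \emph{marked edge} $e_i\in E(G[V_i])$ for each node $i$. The left-hand side of its inequality \eqref{eq:tree} is denoted by $\ell_\T(x)$, and
\[
\Q(G)\coloneqq\{x\in\K(G)\mid\ell_\T(x)\le1\text{ for all cut trees }\T\}.
\]
\end{definition}

For a nonempty $2$-edge-connected subgraph $H$, let $T_H$ be the smallest subtree of $T$ containing all nodes whose part meets $H$. Then $H$ has at least two edges in $D_f$ if $f\in E(T_H)$, and none otherwise. Hence $\ell_\T(\chi^H)\le|V(T_H)|-|E(T_H)|=1$. We call $H$ \emph{tight} if equality holds, and record the following.

\begin{observation}\label{obs:tight}
Cut tree inequalities are valid for $\TECSP(G)$. A nonempty $2$-edge-connected subgraph $H$ is tight if and only if $e_i\in E(H)$ for all $i\in V(T_H)$ and $|E(H)\cap D_f|=2$ for all $f\in E(T_H)$.
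\end{observation}

Cut trees with one node give the inequalities $x_e\le1$, and those with two nodes give the connectivity cut inequalities. For a coparallel class inequality, split the cyclic sequence of components of $G-C$ into $r$ intervals, each containing one $G_j$, and let $T$ be the path through these intervals in order. Each $D_f$ consists of two edges of $C$. Since the points of $\K(G)$ are constant on $C$, the two inequalities agree on $\K(G)$. We therefore regard all of these as cut tree inequalities, and obtain
\begin{equation}\label{eq:chain}
\TECSP(G)\subseteq\Q(G)\subseteq\P^+(G)\subseteq\P(G).
\end{equation}

A cut tree is \emph{solid} if every $G[V_i]$ is $2$-edge-connected and, for every $\{i,j\}\in E(T)$, some edge of $G$ joins $V_i$ and $V_j$. In this case we fix one such edge for each edge of $T$, and identify the two. All other edges between different parts are \emph{links}. For a link $g$, let $T_g$ be the path in $T$ between the parts containing its ends. Then $D_f$ consists of $f$ and the links $g$ with $f\in E(T_g)$.

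\begin{theorem}\label{thm:facet}
Let $G$ be $2$-edge-connected. The inequality of a solid cut tree defines a facet of $\TECSP(G)$ if and only if, for every $f\in E(T)$ with $|D_f|\ge3$, there are distinct links $g,h$ with $E(T_g)\cap E(T_h)=\{f\}$.
\end{theorem}

The condition holds whenever parts that are adjacent in $T$ are joined by at least two edges. For example, every tree and every partition of $V(K_n)$ into parts of size at least three yield facets of $\TECSP(K_n)$.

\begin{proof}
Suppose that the condition fails for $f$, and that a tight subgraph $H$ contains two links $g,h\in D_f$. Then $T_g$ and $T_h$ also share an edge $f'\neq f$ that meets $f$ in a node $i$. By Observation~\ref{obs:tight}, we have $E(H)\cap D_f=E(H)\cap D_{f'}=\{g,h\}$ and $e_i\in E(H)$. Let $W$ be the union of the parts in the component of $T-\{f,f'\}$ containing $i$. Then $H$ avoids $\delta(W)=D_f\triangle D_{f'}$, although $e_i$ lies inside and $g$ lies outside $W$. This is impossible, since $H$ is connected. Hence all tight subgraphs satisfy $2x_f=x(D_f)$. The vector $\chi^G$ does not, so the inequality does not define a facet.

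Now assume the condition, and let $U$ be the span of the incidence vectors of the tight subgraphs. Put $E_i\coloneqq E(G[V_i])$, and note that $\chi^{E_i}\in U$. Extend $E(T)$ to a spanning tree $\tau$ of $G$ by adding a spanning tree of each $G[V_i]$. By Lemma~\ref{lem:span}, the following two claims imply $U=L(G)$.

\medskip
\noindent\textbf{Claim 1}: $\chi^{Z_g\cap Z_h\cap E_i}\in U$ for all nodes $i$ and all $g,h\notin E(\tau)$.
\medskip

\noindent\textit{Proof.} For a link $g$ with $i\in V(T_g)$, let $B_g$ consist of $g$, $E(T_g)$, and all $E_j$ with $j\in V(T_g)\setminus\{i\}$. Exactly two edges of $B_g$ meet $V_i$, say in $p_g$ and $q_g$. The set $Z_g\cap E_i$ is the path in $\tau$ between these two vertices.

Take at most two such links whose paths in $T$ share only the node $i$. Let $G'$ arise from $G[V_i]$ by adding a new edge between $p_g$ and $q_g$ for each chosen link $g$. In a $2$-edge-connected subgraph of $G'$ containing $e_i$, replace each new edge that occurs by its set $B_g$. The result is $2$-edge-connected, and it is tight by Observation~\ref{obs:tight}. The replacement is linear on incidence vectors, and these subgraphs of $G'$ span $L(G')$ by Theorem~\ref{thm:known}(iv). Thus $\chi^A\in U$ whenever $A\subseteq E_i$ is a union of coparallel classes of $G'$. By Theorem~\ref{thm:known}(ii), this applies to any intersection of $E_i$ with cycles of $G'$ and with coparallel classes of $G[V_i]$.

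A nonempty set $Z_g\cap E_i$ is either a cycle of $G[V_i]$ or a path as above, which forms a cycle with its new edge. So the claim follows, unless $g$ and $h$ are distinct links whose paths share an edge $f$ at $i$. In that case, the paths $P\coloneqq Z_g\cap E_i$ and $P'\coloneqq Z_h\cap E_i$ both start at the end of $f$ in $V_i$, and $P\cap P'$ is a common initial segment. Let $C\in\CP(G[V_i])$. By Theorem~\ref{thm:known}(i), a path traverses its edges of $C$ consecutively in their cyclic order. If $P\cap P'$ meets $C$, both paths begin this traversal with the same edge and in the same direction. Hence $P\cap P'\cap C$ is one of $\emptyset$, $P\cap C$, and $P'\cap C$. Its incidence vector lies in $U$ by the previous paragraph, applied to a single link. Summing over $C$ proves the claim. \hfill$\blacksquare$

\medskip
\noindent\textbf{Claim 2}: The incidence vector of $(Z_g\cap Z_h)\setminus\bigcup_iE_i$ lies in $U$ for all $g,h\notin E(\tau)$.
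\medskip

\noindent\textit{Proof.} The set is empty unless $g$ and $h$ are links. For a link $g$, put $A_g\coloneqq\{g\}\cup E(T_g)$. This is a cycle after contracting the parts. Together with all $E_j$, $j\in V(T_g)$, it forms a tight subgraph. So $\chi^{A_g}\in U$, which settles the case $g=h$.

For $g\ne h$, the set consists of edges $f\in E(T)$ with $|D_f|\ge3$. Given such an $f$, choose distinct links $g',h'$ with $A_{g'}\cap A_{h'}=\{f\}$. After contracting the parts, $A_{g'}\triangle A_{h'}$ is a cycle through all nodes of $T_{g'}\cup T_{h'}$, and it has exactly two edges in each cut belonging to this subtree. Adding the sets $E_j$ for these nodes again gives a tight subgraph. Therefore $2\chi^{\{f\}}=\chi^{A_{g'}}+\chi^{A_{h'}}-\chi^{A_{g'}\triangle A_{h'}}\in U$.
\end{proof}

Next we find the best cut tree for a given point.

\begin{lemma}\label{lem:value}
For $x\in\K(G)$ we have $\max_\T\ell_\T(x)=\Phi(x)$. Call a cut tree attaining this maximum \emph{optimal} for $x$.
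\begin{enumerate}[(a)]
\item If $\T$ is optimal and $\theta>0$, then every heavy $\theta$-cluster contains a marked edge of weight at least $\theta$.
\item If $x\ne\mathbf 0$, there is an optimal cut tree in which the path between any two distinct nodes $i,j$ has an edge $f$ with $x(D_f)<2\min\{x_{e_i},x_{e_j}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\T$, let $I_\theta\coloneqq\{i\in V(T)\mid x_{e_i}\ge\theta\}$ and $F_\theta\coloneqq\{f\in E(T)\mid x(D_f)\ge2\theta\}$. Then
\[
\ell_\T(x)=\int_0^\infty\bigl(|I_\theta|-|F_\theta|\bigr)\,d\theta .
\]
Let $\kappa'(\theta)\le\kappa(\theta)$ count the $\theta$-clusters that contain some $e_i$ with $i\in I_\theta$. If $e_i$ and $e_j$ lie in the same $\theta$-cluster, the path between $i$ and $j$ lies in $F_\theta$. So $I_\theta$ meets at most $\kappa'(\theta)$ components of the forest $(V(T),F_\theta)$, which gives $|I_\theta|-|F_\theta|\le\kappa'(\theta)$. Hence $\ell_\T(x)\le\Phi(x)$. Equality forces $\kappa'=\kappa$, as both are left-continuous step functions. This will give (a) once equality is shown to be attained.

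The case $x=\mathbf 0$ is trivial, so let $x\ne\mathbf 0$. Let $m_v$ be the largest weight of an edge at $v$, and order $V$ by nonincreasing $m_v$. Let $R$ consist of the first vertices of all heavy clusters, at all levels. If $i$ is first in a heavy $\theta$-cluster, then $m_i\ge\theta>\mu(u,i)$ for every earlier vertex $u$. Thus
\begin{equation}\label{eq:peaks}
\mu(i,j)<\min\{m_i,m_j\}\qquad\text{for distinct }i,j\in R.
\end{equation}
Apply Theorem~\ref{thm:GH} to $R$, and let $e_i$ be an edge at $i$ of weight $m_i$. If $e_i$ left $V_i$, it would lie in $D_f$ for some edge $f$ of $T$ at $i$. But $x(D_f)<2x_{e_i}$ by \eqref{eq:peaks}, contradicting $x\in\K(G)$. So we obtain a cut tree $\T$, and it has the path property in (b) by \eqref{eq:ultra} and \eqref{eq:peaks}.

By \eqref{eq:peaks}, each edge of $F_\theta$ joins two nodes of $I_\theta$, and these lie in the same $\theta$-cluster. Moreover, the first vertex of each heavy $\theta$-cluster is in $I_\theta$. So the forest $(I_\theta,F_\theta)$ has at least $\kappa(\theta)$ components, and $\ell_\T(x)\ge\Phi(x)$.
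\end{proof}

\subsection{The complete description for series-parallel graphs}

By Lemma~\ref{lem:value}, writing $x$ as a sum of incidence vectors of $2$-edge-connected subgraphs takes at least $\Phi(x)$ summands. In series-parallel graphs this bound is attained, under a parity condition.

\begin{theorem}\label{thm:minmax}
Let $G$ be series-parallel, and let $x\in\K(G)\cap\Z^E$ give even weight to every cut. Then the least number of $2$-edge-connected subgraphs, repetitions allowed, whose incidence vectors sum to $x$ equals $\Phi(x)=\max_\T\ell_\T(x)$.
\end{theorem}

\begin{proof}
We construct a decomposition with at most $\Phi(x)$ members. Adding isolated vertices and edges of weight $0$ changes neither the assumptions on $x$ nor $\Phi(x)$. So we may assume that $G$ without its loops is a network, not necessarily $2$-edge-connected. We fix a construction of it by series and parallel compositions.

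All finite values of $\mu$ are integers. Hence $\Phi(x)$ is the number of pairs $(\theta,X)$ of a positive integer $\theta$ and a heavy $\theta$-cluster $X$. We call these pairs \emph{layers}, and say that $(\theta,X)$ contains the vertices of $X$. Let $y_u$ be the number of layers containing $u$, and let $\rho(u,v)$ be the number of layers containing both $u$ and $v$. The layers containing $u$ have the levels $1,\dots,y_u$. Therefore
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho(u,v)=\min\{y_u,\mu(u,v)\}=\min\{y_v,\mu(u,v)\},\\
\rho(u,w)\ge\min\{\rho(u,v),\rho(v,w)\},
\end{gathered}
\end{equation}
and $x_e\le\rho(u,v)$ for every edge $e$ with ends $u,v$.

Let $N$ be a network occurring in the construction, with terminals $s,t$. Let $\lambda(N)$ be the minimum weight of an $s$-$t$-cut of $N$, and let $\phi(N)$ be the number of layers containing only inner vertices of $N$. The layers and the numbers $\mu$, $y$, $\rho$ always refer to $G$. We index the desired subgraphs by \emph{colors}. A \emph{request} $(Y_s,Y_t,c)$ for $N$ consists of
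\begin{itemize}
\item sets $Y_s$ and $Y_t$ of $y_s$ and $y_t$ colors, such that $K\coloneqq Y_s\cap Y_t$ has size $\rho(s,t)$, and
\item a map $c\colon K\to\{0,1,2\}$ whose values differ by at most one and whose sum is $c(K)=\min\{\lambda(N),2|K|\}$.
\end{itemize}
The value $c(i)$ is the connectivity between $s$ and $t$ that color $i$ has to provide inside $N$.

\medskip
\noindent\textbf{Claim}: For every request, there are a set $J$ of at most $\phi(N)$ further colors and subgraphs $H_i\subseteq N$, $i\in Y_s\cup Y_t\cup J$, with the following properties.
\begin{enumerate}[(a)]
\item Each edge $e$ of $N$ lies in exactly $x_e$ of the $H_i$, and each vertex $u$ of $N$ in exactly $y_u$ of them. The colors containing $s$ and $t$ are those of $Y_s$ and $Y_t$, respectively.
\item Every cut of $H_i$ has at least two edges, except that for $i\in K$, a cut separating $s$ from $t$ is only required to have at least $c(i)$ edges.
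\end{enumerate}
\medskip

\noindent\textit{Proof.} We use induction on $N$. If $N$ is composed of $N_1$ and $N_2$, we specify requests for both, and let $H_i$ be the union of the resulting subgraphs of color $i$. The further colors used for $N_1$ and for $N_2$ are chosen distinct from each other and from all colors named before. Property (a) is then immediate.

\smallskip
\textit{Case (1): $N$ is a single edge $e$.} Here $\lambda(N)=x_e\le|K|$. So $c$ takes the value $1$ exactly $x_e$ times and is $0$ otherwise. Let $H_i$ consist of the terminals prescribed by (a), together with $e$ if $i\in K$ and $c(i)=1$.

\smallskip
\textit{Case (2): $N$ is a parallel composition.} Here $\lambda(N)=\lambda(N_1)+\lambda(N_2)$. Order $K$ by nonincreasing $c$, and deal tokens to its colors cyclically in this order. Let $c_1(i)$ count the tokens that $i$ receives among the first $\min\{\lambda(N_1),2|K|\}$, and $c_2(i)$ those among the next $\min\{\lambda(N_2),2|K|\}$. Then $(Y_s,Y_t,c_j)$ is a request for $N_j$. At least $c(K)$ tokens are dealt, and the first $c(K)$ of them reproduce $c$. Thus $c_1+c_2\ge c$, which gives (b) for cuts separating the terminals. Any other cut of $H_i$ induces a cut not separating the terminals in one of its two constituents. Finally, $\phi(N_1)+\phi(N_2)\le\phi(N)$.

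\smallskip
\textit{Case (3): $N$ is a series composition.} Let $N_1$ have the terminals $s,v$, and $N_2$ the terminals $v,t$. By symmetry, assume $a\coloneqq\lambda(N_1)\ge b\coloneqq\lambda(N_2)$, so that $\lambda(N)=b$. Let $O$ arise from $G$ by deleting the edges and inner vertices of $N$, and let $d$ be the minimum weight of an $s$-$t$-cut of $O$. The cheapest cuts separating $s$, $v$, or $t$ from the other two have weights $a+d$, $a+b$, and $b+d$, respectively. Hence
\begin{equation}\label{eq:three}
2\mu(s,t)=b+d,\qquad 2\mu(s,v)=a+\min\{b,d\},\qquad 2\mu(v,t)=b+\min\{a,d\}.
\end{equation}
Put $k\coloneqq\rho(s,t)$, $k_1\coloneqq\rho(s,v)$, and $k_2\coloneqq\rho(v,t)$. The last number in \eqref{eq:three} is the smallest of the three, so \eqref{eq:rho} yields $k_2=\min\{k,k_1\}$.

We will choose $K_1\subseteq Y_s$ of size $k_1$ such that $K_2\coloneqq K_1\cap K$ has size $k_2$. We will also choose maps $c_j\colon K_j\to\{0,1,2\}$, each with values differing by at most one and with sum $\min\{\lambda(N_j),2k_j\}$, such that
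\begin{equation}\label{eq:needs}
\begin{gathered}
c_2=c,\quad c_1\ge c,\quad c_1+c_2\ge2\quad\text{on }K_2,\\
c=0\ \text{ on }K\setminus K_2,\qquad c_1=2\ \text{ on }K_1\setminus K_2.
\end{gathered}
\end{equation}

Suppose first that $k_2<k$. Then $k_1=k_2$. Since $k_2<k\le y_t$, we have $k_2=\mu(v,t)<\mu(s,t)$, and \eqref{eq:three} gives $2k_2=a+b$. In particular $b\le k_2<k$, so $c$ equals $1$ on $b$ colors and $0$ on the others. Let $K_1=K_2$ be a subset of $K$ of size $k_2$ containing these $b$ colors. On it, put $c_2\coloneqq c$ and $c_1\coloneqq2-c$. The sums are $b$ and $a$, and \eqref{eq:needs} holds.

Suppose now that $k_2=k\le k_1$. Choose $K\subseteq K_1\subseteq Y_s$ with $|K_1|=k_1$, so that $K_2=K$, and put $c_2\coloneqq c$. Define $c'$ on $K_1$ to be $1$ on the colors $i\in K$ with $c(i)=1$, and $2$ on all others. There are at least $\min\{b,2k-b\}$ colors of the first kind, so
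\[
c'(K_1)\le\max\{2k_1-b,\ 2k_1-2k+b\}.
\]
Both terms are at most $a$. For the first, this follows from $2k_1\le2\mu(s,v)\le a+b$. For the second, it is clear if $k_1=k$. If $k<k_1\le y_s$, then $2k=2\mu(s,t)=b+d$, and we use $2k_1\le a+d$. We can therefore raise some values of $c'$ from $1$ to $2$ and obtain a map $c_1$ with sum $\min\{a,2k_1\}$. Again \eqref{eq:needs} holds.

In either situation, let $Y_v$ consist of $K_1$ and $y_v-k_1$ new colors. Then $Y_s\cap Y_v=K_1$ and $Y_v\cap Y_t=K_2$. We apply induction to the requests $(Y_s,Y_v,c_1)$ and $(Y_v,Y_t,c_2)$, and check (b) by means of \eqref{eq:needs}.
\begin{itemize}
\item Let $i\in K_2$. A cut of $H_i$ separating $s$, $v$, or $t$ from the other two has at least $c_1(i)\ge c(i)$, $c_1(i)+c_2(i)\ge2$, or $c_2(i)=c(i)$ edges, respectively. Every other cut has two edges in $N_1$ or in $N_2$.
\item Let $i\in K\setminus K_2$. Then $H_i$ consists of two disjoint $2$-edge-connected graphs, one containing $s$ and the other $t$. This suffices, as $c(i)=0$.
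\item Let $i\in Y_v\setminus K_2$. Then $H_i$ is the union of two $2$-edge-connected graphs that meet in $v$. For $i\in K_1$, this uses $c_1(i)=2$.
\item Any other color occurs in only one of $N_1,N_2$ and is $2$-edge-connected there.
\end{itemize}

It remains to count the new colors. Every vertex $u$ of $O$ is separated from $v$ by a cut of weight $a+b$. It is also separated from $v$ by a minimum $s$-$t$-cut of $O$ combined with a minimum terminal cut of $N_1$ or of $N_2$, depending on the side of $u$. This cut has weight at most $a+d$. So $\mu(u,v)\le\mu(s,v)$ by \eqref{eq:three}. Consequently, the $y_v-k_1$ layers containing $v$ but not $s$ contain only inner vertices of $N$. As $v$ is inner in neither $N_1$ nor $N_2$, we get $\phi(N_1)+\phi(N_2)+y_v-k_1\le\phi(N)$. \hfill$\blacksquare$

\medskip
Let now $N$ be the whole network. Then $\lambda(N)=2\mu(s,t)\ge2\rho(s,t)$, so there is a request with $c\equiv2$. The resulting subgraphs are $2$-edge-connected by (b). Their number is at most $y_s+y_t-\rho(s,t)+\phi(N)=\Phi(x)$. Finally, add each loop $e$ at a vertex $u$ to $x_e$ of the $y_u\ge x_e$ subgraphs containing $u$.
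\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For a $2$-edge-connected graph $G$, the following are equivalent.
\begin{enumerate}[(i)]
\item $G$ is series-parallel.
\item $\TECSP(G)=\Q(G)$, i.e., the nonnegativity, asymmetric cut, and cut tree inequalities describe $\TECSP(G)$.
\item Every point of $\P(G)$ with at least one coordinate equal to $1$ lies in $\TECSP(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $x$ be a vertex of the rational polytope $\Q(G)$, and choose a positive integer $M$ with $Mx\in(2\Z)^E$. By Theorem~\ref{thm:minmax}, $Mx$ is a sum of $\max_\T\ell_\T(Mx)\le M$ incidence vectors of $2$-edge-connected subgraphs. Since $\mathbf 0\in\TECSP(G)$, this shows $x\in\TECSP(G)$.

(ii)$\Rightarrow$(iii). Let $x\in\P(G)$ have a coordinate equal to $1$, and take the cut tree of Lemma~\ref{lem:value}(b). By part (a) with $\theta=1$, some marked edge $e_i$ has weight $1$. If $f=\{i,j\}$ were an edge of $T$, then $2x_{e_i}+2x_{e_j}-x(D_f)>2$, contradicting $x\in\P(G)$. So $T$ has one node, $\Phi(x)=1$, and $x\in\Q(G)$.

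(iii)$\Rightarrow$(i). We adapt the fractional point for $K_4$ from \cite[Section~3.5]{BCJ24}. If $G$ has a $K_4$-minor, it contains a subdivision of $K_4$. Let $v$ be one of its branch vertices. Let $x$ be $1$ on the three paths at $v$, $\frac12$ on the other three paths, and $0$ elsewhere. Then $x$ is half the sum of three cycles, so $x\in\K(G)$. For $0<\theta\le1$, the edges of weight at least $\theta$ form a connected graph. Hence $\Phi(x)=1$, and $x\in\Q(G)\subseteq\P(G)$. Any subgraph in a convex decomposition of $x$ would lie in the subdivision and contain the three paths at $v$. To be $2$-edge-connected, it has to contain at least two of the other three paths. But their values sum to $\frac32$, so $x\notin\TECSP(G)$.
\end{proof}

\begin{remark}\label{rem:mahjoub}
Let $G$ be series-parallel, and let $x\in[0,1]^E$ give weight at least $2$ to every cut. Attach a loop of weight $1$ to each vertex. The extended vector satisfies all asymmetric and connectivity cut inequalities. By (iii), it is a convex combination of $2$-edge-connected subgraphs, and each of them contains all new loops and hence is spanning. This is the theorem of \cite{Mah94}.
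\end{remark}

\subsection{The connectivity cut and coparallel class inequalities}

We now determine when $\P(G)$ or $\P^+(G)$ already equals $\TECSP(G)$. A \emph{separated triple} $(A_1,e,A_2)$ consists of two disjoint cycles $A_1,A_2$ and an edge $e$ that lies on a cycle of $G-V(A_1)$ and also on a cycle of $G-V(A_2)$. Three disjoint cycles give such a triple. The example at the beginning of this section has the separated triple $(e_1,e_0,e_2)$, although it has no three disjoint cycles.

\begin{theorem}\label{thm:old}
Let $G$ be $2$-edge-connected.
\begin{enumerate}[(i)]
\item $\P(G)=\TECSP(G)$ if and only if $G$ is series-parallel and has no separated triple.
\item $\P^+(G)=\TECSP(G)$ if and only if $G$ is series-parallel and one of the following holds:
\begin{enumerate}[(a)]
\item $G$ has no separated triple;
\item there is $C\in\CP(G)$ such that exactly three components of $G-C$ have an edge, and any two disjoint cycles of $G$ are contained in two different components of $G-C$.
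\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:chain} and Theorem~\ref{thm:main}, either equality forces $G$ to be series-parallel, so we assume this. Then $\P(G)$, or $\P^+(G)$, equals $\TECSP(G)$ if and only if for every nonzero $x\in\K(G)$ one of the cut trees defining it is optimal. Sufficiency follows from Theorem~\ref{thm:main}. For necessity, let $M>0$ be the largest value of $\ell_\T(x)$ among these cut trees. If $M<\Phi(x)$, then $x/M$ lies in the relaxation but not in $\TECSP(G)$.

\medskip
\noindent\textbf{Claim 1}: Every nonzero $x\in\K(G)$ has an optimal cut tree with at most two nodes if and only if $G$ has no separated triple.
\medskip

\noindent\textit{Proof.} Suppose that the tree of Lemma~\ref{lem:value}(b) contains a path with nodes $i_1,j,i_2$. For $p=1,2$, let $S_p$ be the union of the parts on the side of $i_p$ of the edge $\{i_p,j\}$. Then $S_1\cap S_2=\emptyset$. By Lemma~\ref{lem:cycle}, $e_{i_p}$ lies on a cycle $A_p$ of $G[S_p]$, and $e_j$ lies on a cycle of $G-S_p$. So $(A_1,e_j,A_2)$ is a separated triple.

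Conversely, let $(A_1,e,A_2)$ be a separated triple, and let $B_p$ be a cycle of $G-V(A_p)$ through $e$. If the path $B_1-e$ meets $A_2$, replace its segment between its first and last vertex on $A_2$ by a path in $A_2$. Treat $B_2$ and $A_1$ likewise. Then $x\coloneqq\chi^{B_1}+\chi^{B_2}+2\chi^{A_1}+2\chi^{A_2}$ satisfies $x(\delta(V(A_p)))\le2$. So $A_1$, $A_2$, and $e$ lie in three different heavy $2$-clusters. By Lemma~\ref{lem:value}(a), every optimal cut tree has at least three nodes. \hfill$\blacksquare$

\medskip
This proves (i), and the sufficiency of (a) in (ii).

\medskip
\noindent\textbf{Claim 2}: Condition (b) implies $\P^+(G)=\TECSP(G)$.
\medskip

\noindent\textit{Proof.} Let $x\in\K(G)\setminus\{\mathbf 0\}$ have the value $z$ on $C$. We may assume that the tree of Lemma~\ref{lem:value}(b) has at least three nodes. By Lemma~\ref{lem:cycle}, any two of its marked edges lie on disjoint cycles, and hence in different components of $G-C$. So there are exactly three of them.

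Suppose that $x(D_f)<2z$ for some $f\in E(T)$, and let $g\in C$. Then $g\notin D_f$, and by Lemma~\ref{lem:cycle}, $g$ lies on a cycle on one side of $D_f$. By the same lemma, the other side contains a cycle through a marked edge. These two cycles contradict (b). Thus $x(D_f)\ge2z$ for both edges $f$ of $T$, and the inequality of the class $C$ with the same three marked edges is optimal as well. \hfill$\blacksquare$

\medskip
\noindent\textbf{Claim 3}: If $\P^+(G)=\TECSP(G)$ and $G$ has a separated triple, then (b) holds.
\medskip

\noindent\textit{Proof.} By Claim~1, there must be a coparallel class inequality. Let $C$ be its class, and let $G_1,\dots,G_r$, $r\ge3$, be the components of $G-C$ that have an edge. For $x\in\K(G)$, let $z$ be its value on $C$, and $m_j$ its largest value on $E(G_j)$. For $\theta>z$, every $\theta$-cluster lies within one component of $G-C$.

Assume that $m_j>z$ for at least three indices $j$. By Lemma~\ref{lem:value}(a), an optimal cut tree has marked edges in three of the $G_j$. Any class $C'\ne C$ lies in one $G_j$, and all the others lie in a single component of $G-C'$. So among the cut trees defining $\P^+(G)$, only those of $C$ can be optimal, and
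\[
\Phi(x)\le z+\sum_{j=1}^r(m_j-z).
\]
On the other hand, $\kappa(\theta)\ge1$ for $0<\theta\le z$, and $\kappa(\theta)\ge|\{j\mid m_j\ge\theta\}|$ for $\theta>z$. Integrating gives $\Phi(x)\ge z+\sum_j\max\{m_j-z,0\}$. All these bounds are therefore attained, which means that
\begin{enumerate}[(1)]
\item $m_j\ge z$ for all $j$,
\item $\kappa(\theta)=1$ for $0<\theta\le z$, and
\item for $\theta>z$, no $G_j$ contains two heavy $\theta$-clusters.
\end{enumerate}

Suppose $r\ge4$. As $G_4$ is $2$-edge-connected, there are cycles $B,B'$ containing $C$ with no common edge in $G_4$. Then $\chi^B+\chi^{B'}+3(\chi^{G_1}+\chi^{G_2}+\chi^{G_3})$ violates (1). So $r=3$.

Every cycle either contains $C$ or lies in some $G_j$. If two disjoint cycles $A,B$ violate (b), we may thus assume that $A\subseteq G_1$, and that $B$ contains $C$ or lies in $G_1$. In the first case, $\chi^B+2(\chi^A+\chi^{G_2}+\chi^{G_3})$ violates (2). In the second, $\chi^A+\chi^B+\chi^{G_2}+\chi^{G_3}$ violates (3).
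\end{proof}

\subsection{The odd star inequalities}

The last family in \cite{BCJ24} is defined only for the complete graphs $K_n$, $n\ge4$, which have no coparallel class inequalities. For even $n$, the \emph{odd star inequality} with center $v$ is
\[
x(\delta(\{v\}))-x(E(K_n-v))\le\tfrac{n-2}2 .
\]
For odd $n$, one also chooses adjacent edges $f\in\delta(\{v\})$ and $h\in E(K_n-v)$, and it reads
\[
x(\delta(\{v\})\setminus\{f\})-x_f-x(E(K_n-v)\setminus\{h\})\le\tfrac{n-3}2 .
\]
Together with Theorem~\ref{thm:old}(ii), the next result answers \cite[Question~5.3]{BCJ24}.

\begin{theorem}\label{thm:complete}
Let $n\ge4$. The inequalities of $\P(K_n)$ and the odd star inequalities describe $\TECSP(K_n)$ if and only if $n=4$.
\end{theorem}

\begin{proof}
\textit{Case (1): $n=4$.} Let $x$ be a vertex of the polytope defined by $0\le x_e\le1$, the asymmetric cut inequalities of the $3$-cuts, and the odd star inequalities. It suffices to show $x\in\TECSP(K_4)$. The asymmetric cut inequality of a $4$-cut is the sum of two for $3$-cuts, so $x\in\K(K_4)$. As there are no two disjoint cycles, Lemmas~\ref{lem:cycle} and~\ref{lem:value}(b) give $\Phi(x)=\max_ex_e\le1$. If $x_e=0$ for some $e$, we conclude by Theorem~\ref{thm:main} for $K_4-e$. So let all coordinates be positive.

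Suppose that the odd star inequality with center $v$ holds with equality. For each vertex $a\ne v$, with $b,c$ the remaining two, give the coefficient $1-x_{va}$ to the triangle $vbc$, and the coefficient $x_{ab}+x_{ac}-x_{va}$ to $K_4-bc$. These six coefficients are nonnegative. By the assumed equality, they sum to $1$ and the combination equals $x$.

Otherwise, let $F$ be the set of edges with $x_e<1$, and let $W$ be the set of vertices at which an asymmetric cut inequality holds with equality. By positivity, there is only one such equation at each vertex of $W$, and each vertex of $W$ meets at least two edges of $F$. Since $x$ is a vertex, $|F|\le|W|$. So $F$ is empty or a cycle on $W$, with the equations $x_f+x_g=1$ for consecutive edges. Such a cycle determines $x$ only if it is a triangle with values $\frac12$, and this violates an odd star inequality. Hence $x=\chi^{K_4}$.

\smallskip
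\textit{Case (2): $n=5$.} Name the vertices $v,w,a,b,c$, and consider
\begin{equation}\label{eq:K5}
3(x_{va}+x_{vb}+x_{vc})-3(x_{ab}+x_{ac}+x_{bc})-2(x_{wa}+x_{wb}+x_{wc})-x_{vw}\le3 .
\end{equation}
Let a $2$-edge-connected subgraph contain $j$ of the edges $va,vb,vc$. For $j\le1$, it satisfies \eqref{eq:K5}. For $j=2$, it contains an edge of the triangle $abc$ or two of $wa,wb,wc$. For $j=3$, it contains two edges of this triangle, or one of them and two edges at $w$, or all of $wa,wb,wc$. So \eqref{eq:K5} is valid.

Equality holds for the three triangles through $v$ in $K_5-w$, and for the three graphs obtained from $K_5-w$ by deleting an edge of $abc$. A linear form vanishing on these six has a common value $\beta$ on $ab,ac,bc$ and a common value $\alpha$ on $va,vb,vc$, where $2\alpha+\beta=3\alpha+2\beta=0$. So they span $\R^{E(K_5-w)}$. Equality also holds for the union of the triangles $vbc$ and $vaw$, for its two symmetric copies, and for the $K_{2,3}$ between $\{v,w\}$ and $\{a,b,c\}$. The restrictions of these four to $\delta(\{w\})$ are linearly independent.

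Hence \eqref{eq:K5} defines a facet of the full-dimensional polytope $\TECSP(K_5)$, and a multiple of it occurs in every linear description. Its nonzero coefficients have three different absolute values, while those of each given inequality have at most two.

\smallskip
\textit{Case (3): $n\ge6$.} Take the point of $\P(K_n)\setminus\TECSP(K_n)$ from the proof of Theorem~\ref{thm:main}, supported on a $K_4$ with distinguished vertex $v$. The left-hand side of an odd star inequality is at most $3-1=2$ if its center is $v$, and at most $x(\delta(\{u\}))\le2$ for any other center $u$. The right-hand side is at least $2$, so the point is not cut off.
\end{proof}

\section{Computing 2-edge-connected subgraphs}\label{sec:computing}

By \eqref{eq:chain} and \cite[Theorem~3.6]{BCJ24}, the system of $\Q(G)$ is an integer programming formulation for every $G$. Its relaxation is at least as strong as $\P^+(G)$, and it needs no branching if $G$ is series-parallel. The separation routine in \cite[Section~4.1]{BCJ24} computes a minimum cut for each edge and for each pair of nonadjacent edges. The larger system can be separated with fewer.

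\begin{theorem}
Let $G$ be any $2$-edge-connected graph on $n$ vertices, and let $x\in\R^E_{\ge0}$ be rational. In polynomial time and with at most $2(n-1)$ minimum cut computations, one can find a violated asymmetric cut inequality, or a most violated cut tree inequality, or conclude that $x\in\Q(G)$.
\end{theorem}

\begin{proof}
Let $x\ne\mathbf 0$, and apply Theorem~\ref{thm:GH} with $R=V$. By \eqref{eq:ultra}, the lightest cut $D_f$ along the tree path between $u$ and $v$ is a minimum $u$-$v$-cut. So we know all values of $\mu$. If $x_e>\mu(u,v)$ for an edge $e$ with ends $u,v$, this cut gives a violated asymmetric cut inequality. Otherwise $x\in\K(G)$. The set $R$ in the proof of Lemma~\ref{lem:value} consists of the vertices $v$ with $m_v>0$ and $m_v>\mu(u,v)$ for all earlier $u$. A second application of Theorem~\ref{thm:GH} yields an optimal cut tree $\T$, and $x\in\Q(G)$ if and only if $\ell_\T(x)\le1$.
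\end{proof}

\section{Conclusion}\label{sec:conclusion}

The cut tree inequalities contain the upper bounds, the connectivity cut inequalities, and the coparallel class inequalities, and they can be separated efficiently in every graph. Together with the inequalities of $\K(G)$, they describe $\TECSP(G)$ precisely for series-parallel graphs. A description for all graphs remains open, and \eqref{eq:K5} shows that new types of facets occur already on five vertices. We suggest the following next steps.

\begin{question}
Which inequalities have to be added to $\Q(G)$ if $G$ is a wheel or, more generally, a Halin graph?
\end{question}

\begin{question}
Which cut trees that are not solid define facets?
\end{question}

\begin{thebibliography}{BFGLP15}

\bibitem[ACDG21]{ACDG21} G.~Averkov, A.~Chavez, J.~A. De~Loera, and B.~Gillespie. The lattice of cycles of an undirected graph. \emph{Linear Algebra Appl.}, 611:213--236, 2021.

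\bibitem[BC06]{BC06} M.~Ba\"iou and J.~R. Correa. The node-edge weighted 2-edge connected subgraph problem: Linear relaxation, facets and separation. \emph{Discrete Optim.}, 3:123--135, 2006.

\bibitem[BCJ23]{BCJ23} J.~Bruckamp, M.~Chimani, and M.~Juhnke. On the connected blocks polytope. arXiv:2304.06318, 2023.

\bibitem[BCJ24]{BCJ24} J.~Bruckamp, M.~Chimani, and M.~Juhnke. Two-edge-connected (not necessarily spanning) subgraphs and polyhedra. arXiv:2410.18564, 2024.

\bibitem[BFGLP15]{BFGLP15} S.~Borne, P.~Fouilhoux, R.~Grappe, M.~Lacroix, and P.~Pesneau. Circuit and bond polytopes on series-parallel graphs. \emph{Discrete Optim.}, 17:55--68, 2015.

\bibitem[BM97]{BM97} M.~Ba\"iou and A.~R. Mahjoub. Steiner 2-edge connected subgraph polytopes on series-parallel graphs. \emph{SIAM J. Discrete Math.}, 10:505--514, 1997.

\bibitem[Die17]{Die17} R.~Diestel. \emph{Graph Theory}. Springer, fifth edition, 2017.

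\bibitem[GH61]{GH61} R.~E. Gomory and T.~C. Hu. Multi-terminal network flows. \emph{J. Soc. Indust. Appl. Math.}, 9:551--570, 1961.

\bibitem[Hu74]{Hu74} T.~C. Hu. Optimum communication spanning trees. \emph{SIAM J. Comput.}, 3:188--195, 1974.

\bibitem[KKT20]{KKT20} P.~Kolman, M.~Kouteck\'y, and H.~R. Tiwary. Extension complexity, MSO logic, and treewidth. \emph{Discrete Math. Theor. Comput. Sci.}, 22(4), 2020.

\bibitem[Mah94]{Mah94} A.~R. Mahjoub. Two-edge connected spanning subgraphs and polyhedra. \emph{Math. Programming}, 64:199--208, 1994.

\bibitem[Sch03]{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[Sey79]{Sey79} P.~D. Seymour. Sums of circuits. In \emph{Graph Theory and Related Topics}, pages 341--355. Academic Press, 1979.

\end{thebibliography}

\end{document}
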